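# QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## A Short Proof That Dantzig's Algorithm Is Finite on Nondegenerate Convex Programs

The simplex method extends to a convex quadratic objective with one extra rule: when a primal variable leaves the basis, its complementary variable enters. The work in justifying this rule lies in showing that the new variable moves the solution in the right direction, especially when the quadratic form is only semi-definite. This note settles that point with one inequality.

Dantzig (1961), building on Barankin and Dorfman (1958), Markowitz (1956) and Wolfe (1959), introduced the rule. He proved that, for a positive semi-definite form and nondegenerate bases, the objective never rises and the process is finite. His proof expresses a column in two successive bases and divides into two cases, one of which needs a rank argument and a transformation of the constraints. Van de Panne and Whinston (1964) also developed the method, and in 1969 they obtained a simpler convergence proof by passing to an equivalent formulation with symmetric tableaux. Dantzig and Cottle (1967) treated semi-definite problems through the theory of principal pivots; see also Cottle, Pang and Stone (1992). Best (1984) showed that the method generates the same points as several active-set methods. For a modern method of that family, Forsgren, Gill and Wong (2016) give a complete proof, which follows two Kuhn-Tucker matrices through their singular and nonsingular cases.

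We shall prove Dantzig's theorem for his original pivot rule and any positive semi-definite form, using only part of his nondegeneracy assumption. The idea is to apply semi-definiteness to *the positive combinations of two consecutive directions of motion*. The singular and nonsingular cases then need not be distinguished, and no tableau is examined.

The outer argument, by descent through finitely many bases, is Dantzig's. Inequality (3) below is standard; it and its consequence for a single direction are in Proposition 2.2 of Forsgren, Gill and Wong. The sign property in Theorem 2 is familiar from the work of Dantzig and Cottle. What is offered here is its proof by inequality (6). I know of no earlier use of that step, although I have not had the full texts of the older literature at hand.

## PRELIMINARIES:

Let $C$ be a symmetric positive semi-definite matrix of order $n$, and let $A$ be an $m\times n$ matrix of rank $m$.

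**PROBLEM:** *Minimize $Q(x)$, where*

$$(1)\qquad Q(x)=x^TCx+2c^Tx,\qquad Ax=b,\qquad x\ge 0 .$$

The constraints are assumed to be feasible. Dantzig writes out the case $c=0$ and then perturbs the right hand side of the enlarged system

$$(2)\qquad Ax=b,\qquad Cx-A^T\pi-y=-c .$$

Since $b$ and $c$ are arbitrary here, the perturbed problems are included. A solution $(x,\pi,y)$ of (2) is *feasible* if $x\ge0$.

**Definition:** A *direction* is a solution $(u,p,v)$ of the homogeneous system $Au=0$, $Cu-A^Tp-v=0$.

Because $u^TA^T=0$, every direction satisfies

$$(3)\qquad \sum_{j=1}^n u_jv_j=u^TCu\ge 0 .$$

For the same reason $u^T(Cx+c)=u^Ty$ at any solution of (2), so that

$$(4)\qquad Q(x+\theta u)-Q(x)=2\theta\,u^Ty+\theta^2\,u^Tv .$$

**The Test for Optimality.** We include the usual sufficient condition of Kuhn and Tucker (1951).

**THEOREM 1:** *A feasible solution of (2) with $y\ge0$ and $x^Ty=0$ solves (1).*

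**PROOF:** Let $\bar x$ satisfy the constraints of (1), and put $u=\bar x-x$. Applied to the direction $(u,0,Cu)$, formulas (3) and (4) give $Q(\bar x)-Q(x)\ge 2u^Ty=2\bar x^Ty\ge0$. ∎

**The Cycle of Improvement.** A *basis* is a set of $m+n$ variables of (2) whose columns are independent. Its basic solution is found by setting the other variables to zero. A basis is *complementary* if it consists of all the $\pi_i$ and exactly one member of each pair $x_j,y_j$.

Suppose a feasible complementary basis has $y_s<0$. Starting from it, we make pivots of the following kind. One nonbasic variable *enters*, and the other nonbasic variables are *held* at zero. There is a unique direction $(u,p,v)$ with component $1$ on the entering variable and $0$ on the held ones. Add $\theta(u,p,v)$ to the current solution, raising $\theta$ from zero until either $y_s$ rises to zero or some $x_r$ with $u_r<0$ reaches zero. That variable *drops*, with $y_s$ preferred in a tie. Its component in the direction is nonzero, so exchanging it for the entering variable gives another feasible basis, as in the simplex method.

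A *cycle* begins with the pivot in which $x_s$ enters. Whenever an $x_r$ with $r\ne s$ drops, $y_r$ enters next. The cycle is complete when $y_s$ drops. Thus $y_s<0$ at the start of each pivot. Moreover, in each pivot,

$$(5)\qquad \text{for every } j\ne s,\ \text{exactly one of } x_j,\ y_j \text{ is held.}$$

Indeed, this is true of the first pivot, and from one pivot to the next $x_r$ merely replaces $y_r$ among the held variables.

**THEOREM 2:** *In every pivot of a cycle, $u_s$ and $v_s$ are non-negative and not both zero. In particular, $x_s$ never drops.*

**PROOF:** In the first pivot $u_s=1$, and (3) and (5) give $v_s=u_sv_s\ge0$.

Suppose the assertion holds for a pivot with direction $(u,p,v)$ in which $x_r$ drops. Let $(u',p',v')$ be the direction of the next pivot. Then

$$u_r<0,\qquad v_r=0,\qquad u'_r=0,\qquad v'_r=1 .$$

Apply (3) to the direction $(u,p,v)+t(u',p',v')$. The terms with $j\ne r,s$ vanish, because the same member of the pair is held in both pivots. The term with $j=r$ is $tu_r$. Hence

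$$(6)\qquad (u_s+tu'_s)(v_s+tv'_s)\ \ge\ t\,|u_r|\ >\ 0\qquad\text{for all } t>0 .$$

One of the two factors is positive at $t=0$. By (6) it never vanishes for $t>0$, so it stays positive, and the other factor is then positive too. A linear function that is positive for all $t>0$ has non-negative slope, so $u'_s\ge0$ and $v'_s\ge0$. The slopes are not both zero, because $t|u_r|$ is unbounded. ∎

**THEOREM 3:** *No pivot of a cycle raises $Q$, and every pivot that raises $x_s$ lowers $Q$. Within $n$ pivots the cycle either is completed, at a feasible complementary basis, or finds a feasible ray on which $Q\to-\infty$.*

**PROOF:** Let $(x,\pi,y)$ be the solution at the start of a pivot. By (5), $u_jy_j=u_jv_j=0$ for $j\neq s$, so (4) becomes

$$(7)\qquad Q(x+\theta u)-Q(x)=\theta u_s\,(2y_s+\theta v_s).$$

The last factor is negative, since $y_s<0$ and $y_s+\theta v_s\le0$. The factor $\theta u_s$ is the change in $x_s$, and it is non-negative by Theorem 2. This proves the first assertion.

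If no variable ever drops as $\theta$ grows, the whole ray is feasible and $v_s\le0$. Theorem 2 then gives $v_s=0$ and $u_s>0$, so (7) tends to $-\infty$.

An $x_r$ that drops is held for the rest of the cycle, so at most $n-1$ pivots end in that way. When $y_s$ drops, $x_s$ and all the $\pi_i$ are basic, and the new basis is complementary by (5). ∎

## DANTZIG'S ALGORITHM:

**STEP 1.** Choose a feasible basis $\{x_j: j\in B\}$ for $Ax=b$, $x\ge0$. Adjoin all the $\pi_i$ and the $y_j$ with $j\notin B$.

(This is a feasible complementary basis of (2). To check independence, let $A_B$ be the nonsingular matrix of the chosen columns of $A$. A direction vanishing on the omitted variables has $A_Bu_B=0$, so $u=0$. Then $A_B^Tp=0$, so $p=0$ and $v=0$.)

**STEP 2.** If $y\ge0$, stop. Otherwise select the most negative $y_s$ and make the pivot in which $x_s$ enters.

**STEP 3.** As long as the variable just dropped is some $x_r$, make the pivot in which $y_r$ enters. Once $y_s$ has dropped, go to Step 2.

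The algorithm also stops if in some pivot no variable drops.

**THEOREM 4:** *Assume that the basic $x_j$ are positive in every feasible complementary basis of (2). Then the algorithm stops after finitely many pivots. The objective never rises, and it falls strictly in each completed cycle. If $Q$ is bounded below on the feasible set, as it is when $c=0$, the final $x$ is optimal. Otherwise the algorithm ends with a feasible ray on which $Q\to-\infty$.*

**PROOF:** The first pivot of a cycle has $\theta>0$, because the basic $x_j$ are positive and $y_s<0$. It therefore raises $x_s$. By Theorem 3, every cycle has at most $n$ pivots, and every completed cycle leads to a feasible complementary basis with a smaller value of $Q$. A basis determines its value of $Q$, so none of the at most $2^n$ complementary bases can recur. The algorithm must therefore stop. It does so either on a ray with $Q\to-\infty$, or at a complementary basis with $y\ge0$, which is optimal by Theorem 1. ∎

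## CONCLUSION:

Dantzig assumes that all basic solutions of (2) are nondegenerate. This implies the hypothesis of Theorem 4 and excludes ties, so his theorem is contained in ours. Semi-definiteness entered only through (3), and nondegeneracy only in the first pivot of each cycle. Any negative $y_s$ would serve in Step 2.

Dantzig also shows that, under his assumption, a pivot of Step 3 which leaves $Q$ unchanged must drop $y_s$. Our proof does not need this fact, but it is quickly recovered. Nondegeneracy gives $\theta>0$, so (7) forces $u_s=0$. Then $u^TCu=u_sv_s=0$, whence $Cu=0$ by semi-definiteness. Now $(u,0,0)$ is a direction vanishing on all nonbasic variables, so $u=0$. Thus $x$ stands still, while $v_s>0$ by Theorem 2, and $y_s$ drops.
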